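\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Inst}{\mathcal{I}}
\newcommand{\List}{\mathcal{L}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\opt}{\mathrm{opt}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}

\title{Noise-Tolerant Proper Learning of Multiclass Linear Classifiers\\ Is NP-Hard Even under Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With two classes and a Gaussian marginal, an efficient learner can return a halfspace of error $O(\eta)$ from data with nasty noise rate $\eta$. We show that no comparable guarantee is possible with $k$ classes if the learner must return a multiclass linear classifier. For every $\delta>0$ there is a constant dimension in which, under the standard Gaussian, it is NP-hard to decide whether some such classifier has error below $1/k$ or all of them have error above $k^{-\delta}$. The same reduction works for every isotropic logconcave marginal in that dimension. The resulting factor $k^{1-\delta}$ is nearly tight, since a learner that simply takes too few samples to be corrupted achieves $\tilde O(k)$. The proof encodes precedence constraints in the relative scales of the weight vectors, and it does not use the PCP theorem.
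\end{abstract}

\section{Introduction}

A multiclass linear classifier (MLC) is a map $h_W(x)=\arg\max_{y\in[k]}W_y\cdot x$ with $W\in\R^{k\times d}$, where ties go to the smallest index. For $k=2$, a well-behaved marginal greatly improves the noise tolerance of efficient learners. The classical distribution-free method reaches error $\epsilon$ at noise rate about $\epsilon/d$~\cite{KL93}. Under Gaussian or isotropic logconcave marginals the tolerance becomes $\Omega(\epsilon)$~\cite{ABL17,DKS18}.

Adhikari and Zeng~\cite{AZ26} asked when binary robustness extends to more classes. Their learner returns an MLC and tolerates nasty noise of rate $\Theta(1/k^2)$. It requires a mixture whose components are narrow compared with the margin. Without a margin, the known fully polynomial-time learners~\cite{DIM26,DKM26} return a combination of pairwise classifiers instead of an MLC. This leaves the basic case open:
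\begin{quote}
Under a Gaussian or logconcave marginal, can an efficient learner return a multiclass linear classifier with noise tolerance close to that of the binary case?
\end{quote}
We prove that it cannot, unless $\mathrm{NP}=\mathrm{RP}$. Already in constant dimension, these marginals give almost no advantage over an arbitrary one. We use the nasty noise model of~\cite{BEK02}, although our adversary only changes labels.

\begin{definition}[Learning MLCs with nasty noise]
Fix a marginal $\D$ on $\R^d$, a target $W^*$ and a rate $\eta$. The learner chooses a sample size $M$. Then $M$ points are draw independently from $\D$ and labeled by $h_{W^*}$, and an adversary who sees them rewrites at most $\eta M$ of the labeled examples. The learner \emph{achieves error $\epsilon$} if, for every target and adversary, its output $h$ satisfies $\Pr_{x\sim\D}(h(x)\ne h_{W^*}(x))\le\epsilon$ with probability at least $2/3$. It is \emph{proper} if $h$ is an MLC.
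\end{definition}

\subsection{Main results}

The lower bound holds for each marginal in a broad family.

\begin{assumption}[Regular marginal]\label{ass:reg}
The distribution $\D$ has a density $\pi$, and for some $c>0$ we have $\pi(x)\ge c$ when $\|x\|\le c$, and $\pi(x)\le c^{-1}(1+\|x\|)^{-d-1}$ for all $x$.
\end{assumption}

Examples include nondegenerate Gaussians, their finite mixtures, and all isotropic logconcave distributions. An \emph{affine MLC} is an MLC that also has a bias term for each class.

\begin{theorem}[Main theorem, gap version]\label{thm:gap}
Fix $d\ge21$. A deterministic polynomial-time algorithm maps a 3CNF formula $\varphi$ to an integer $k\ge|\varphi|$ and a labeling $f:\R^d\to[k]$. The labeling is a polynomial-time function of the signs of listed rational linear forms. For every $\D$ satisfying Assumption~\ref{ass:reg} and all sufficiently large $\varphi$:
\begin{enumerate}
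\item[(a)] if $\varphi$ is satisfiable, some MLC $h$ has $\Pr_{x\sim\D}(h(x)\ne f(x))\le k^{-1-1/d}$;
\item[(b)] if $\varphi$ is unsatisfiable, every affine MLC $h$ has $\Pr_{x\sim\D}(h(x)\ne f(x))\ge k^{-10/d}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Main theorem, learning version]\label{thm:learn}
Fix $d\ge21$, a constant $a\in(0,1)$, and an efficiently samplable $\D$ satisfying Assumption~\ref{ass:reg}. Unless $\mathrm{NP}=\mathrm{RP}$, no proper learner running in time $\poly(k)$ achieves error $k^{-11/d}$ at noise rate $\eta=a/k$. This holds even if only labels are corrupted, the learner knows $\D$, and it may output an affine MLC. For the standard Gaussian, the same bound $k^{-11/d}$ holds in every dimension between $d$ and $\poly(k)$.
\end{theorem}

\begin{remark}[Excluded guarantees]
Let $\opt$ be the error of the best MLC, and let $0\le\alpha<\beta\le1$. Taking $d$ large in Theorem~\ref{thm:gap} shows that, unless $\mathrm{NP}=\mathrm{RP}$, no proper learner running in time $\poly(d,k,1/\epsilon)$ has error $O(k^\alpha\,\opt^\beta)+\epsilon$ under the Gaussian. This excludes $O(\opt)$, $k^{0.99}\opt$ and $\poly(\log k)\cdot\opt^{0.01}$.
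\end{remark}

Two elementary upper bounds put these theorems in context. The first is the sampling argument of Kearns and Li~\cite{KL93}.

\begin{proposition}\label{prop:upper}
Let $\epsilon\le1/2$.
\begin{enumerate}
\item[(i)] There is a universal constant $C$ such that, under any marginal, a polynomial-time proper learner achieves error $\epsilon$ whenever $\eta\le\epsilon/(Ckd\log k\log\frac1\epsilon)$.
\item[(ii)] For fixed $d$ and $\D$ satisfying Assumption~\ref{ass:reg}, an improper learner achieves error $2\eta+\epsilon$ in time $\poly(k,1/\epsilon)$.
\end{enumerate}
\end{proposition}

\begin{remark}[Tightness and separation]
In a large fixed dimension, the best ratio of error to noise rate for efficient proper learners lies between $k^{1-11/d}$ and $\tilde O(k)$, assuming $\mathrm{NP}\ne\mathrm{RP}$. For improper learners it is a constant. The separation is purely computational, since empirical risk minimization is proper and has error $2\eta+\epsilon$.
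\end{remark}

\subsection{Overview of techniques}

{\bfseries Boundaries do not determine scales.}
The boundary between classes $i$ and $j$ reveals the direction of $W_i-W_j$ but not its length. With two classes the length is irrelevant. With many classes the lengths must be compatible, and we show that choosing them is hard even when every boundary is known. We cut small caps from one large class, and each cap $c$ has an unknown scale $s_c$. If two caps $a,g$ overlap and the overlap receives the label of $a$, then $s_g<s_a$ is forced. If three caps $a,b,g$ overlap, merging two of the eight resulting cells forces $s_g<\max(s_a,s_b)$. The second constraint is not convex, and it acts as an OR gate.

{\bfseries A nearly linear gap for ordering.}
We need systems of such constraints for which it is hard to tell $N^{\kappa}$ violations from $N^{1-\kappa}$. We build a monotone circuit whose input is a set of symbols encoding all prefixes of an assignment. If the set is small, few strings are consistent with it, and hashing lets a monotone circuit track them exactly. Copies of this circuit are then wired into a cyclic butterfly network.

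{\bfseries Embedding in constant dimension.}
We route the constraints through a grid of volume $N^{1+O(1/d)}$ and lift the grid to a paraboloid. Each constraint then occupies a region of fixed shape with probability about $k^{-1-2/(d-2)}$. So the optimal error is proportional to the minimum number of violated constraints.

\section{Related Work}

For halfspaces, localization gives noise tolerance $\Omega(\epsilon)$ under isotropic logconcave marginals~\cite{ABL17}. Nasty noise under the Gaussian is treated in~\cite{DKS18}, and proper learning of affine halfspaces under logconcave marginals in~\cite{Zhe26}. Combining concentration with a margin gives a tolerance independent of $\epsilon$~\cite{Tal20,She25}, which~\cite{AZ26} extend to $k$ classes.

For MLCs with label noise under the Gaussian, error $O(\opt)+\epsilon$ is achievable with complexity exponential in $\poly(k/\epsilon)$~\cite{DIKZ25}. In fully polynomial time, \cite{DIM26} obtain $\tilde O(k^{3/2}\sqrt{\opt})+\epsilon$, and \cite{DKM26} obtain $\tilde O(k\,\opt)+\epsilon$ under logconcave marginals. These learners are improper, so our lower bound does not apply to them.

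Earlier worst-case hardness results for noisy halfspaces~\cite{ABSS97,FGKP09,GR09,DKM19} encode the instance in the marginal and need growing dimension. Under the Gaussian, lattice assumptions exclude error $\opt+\epsilon$ for halfspaces~\cite{DKR23,Tie23}, but $O(\opt)+\epsilon$ remains achievable there. We know of no earlier result that excludes a constant factor for MLCs under the Gaussian.

Several of our ingredients have antecedents. That MLCs approximate trees of halfspaces appears in~\cite{DSS12}, and \cite{DIM26} use widely separated scales to defeat the multiclass perceptron. AND/OR precedence constraints were studied in~\cite{GM97}, and minimum-weight monotone satisfiability in~\cite{ABMP01,DS04}. The hardness factors in those papers are subpolynomial. Umans~\cite{Uma99} used dispersers to obtain polynomial gaps for general circuits that accept monotone sets. Our circuit must consist of monotone gates, and for this we adapt Marx's idea~\cite{Mar13} of taking an AND over a perfect hash family and an OR over hash values. Lifting balls to caps of a paraboloid is classical.

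\section{Preliminaries}

A monotone circuit has AND and OR gates of fan-in two. We identify an input in $\{0,1\}^R$ with a subset of $[R]$. Learners read real samples bit by bit. A marginal is efficiently samplable if the first $B$ bits of a sample can be generated in time $\poly(B)$ with statistical error $2^{-B}$. In the lower bound, implicit constants may depend on $d$ and $\D$.

\begin{definition}[Precedence instance]
A \emph{precedence instance} $\Inst$ consists of variables and rules $I\to g$. The \emph{head} $g$ is a variable, and $I$ is a set of one or two other variables, the \emph{inputs}. The \emph{scope} of the rule is $I\cup\{g\}$, and every variable lies in some scope. A linear order of the variables satisfies the rule if at least one input precedes the head. We write $\viol(\Inst)$ for the least number of rules violated by an order.
\end{definition}

For $D\ge4$ let $\Lambda_D=\Z^{D-3}\times\{q_1,q_2,q_3\}\subset\R^D$, where $q_i=\frac34e_i\in\R^3$. Two distinct points of $\Lambda_D$ are \emph{adjacent} if their distance is below $\sqrt2$. This happens exactly when they differ only by a unit step in $\Z^{D-3}$, or only in $q_i$.

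\begin{definition}[Geometric instance]
A precedence instance is \emph{geometric with side $L\in\mathbb N$} if its variables are points of $\Lambda_D\cap[0,L]^D$, its scopes are exactly the maximal cliques of the adjacency graph on these points, and any two rules share at most one variable.
\end{definition}

We use two published results.

\begin{fact}[Unbalanced expanders~\cite{GUV09}]\label{fact:guv}
For every constant $\alpha>0$ and all $2\le K\le2^n$, there is a polynomial-time map $\Gamma$ from $\{0,1\}^n$ to subsets of size at most $\Delta=O((n\log K)^{1+1/\alpha})$ of a universe of size at most $\Delta^2K^{1+\alpha}$, such that $|\bigcup_{\sigma\in S}\Gamma(\sigma)|\ge\Delta|S|/2$ whenever $|S|\le K$.
\end{fact}

\begin{fact}[Routing on grids~\cite{ACG94}]\label{fact:route}
Place a token on each vertex of the grid graph $[\nu_1]\times\dots\times[\nu_j]$. Any permutation of the tokens can be realized in at most $2\sum_i\nu_i$ rounds, each of which swaps tokens across the edges of a matching. The rounds can be found in polynomial time.
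\end{fact}

\section{Reduction}\label{sec:red}

Algorithm~\ref{alg:red} lists the steps. The first three are combinatorial and are specified in Section~\ref{sec:order}. Here we describe the last one.

\begin{algorithm}[h]
\caption{From a formula to a labeling}\label{alg:red}
\begin{algorithmic}[1]
\REQUIRE A 3CNF formula $\varphi$ and a constant $d\ge21$. Put $D=d-2$ and $m=d-8$.
\ENSURE A labeling $f:\R^d\to[k]$.
\STATE Build a monotone circuit from $\varphi$ (Lemma~\ref{lem:circuit}).
\STATE Wire copies of it into a precedence instance (Theorem~\ref{thm:order} with $\kappa=1/m$).
\STATE Lay this out as a geometric instance $\Inst$ in $\Lambda_D$ with side $L$ (Lemma~\ref{lem:layout}).
\RETURN the labeling $f$ of $\Inst$ defined below.
\end{algorithmic}
\end{algorithm}

We use coordinates $(u,z)\in\R^D\times\R$. For each variable $c$ of $\Inst$, and each point $w$ of the grid $G=(\frac1D\Z^D)\cap[-1,L+1]^D$, define the affine functions
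\begin{align}
\ell_c(u,z)&=\tfrac25+2c\cdot u-\|c\|^2-z=\tfrac25-\|u-c\|^2-(z-\|u\|^2),\label{eq:cap}\\
\omega_w(u,z)&=2w\cdot u-\|w\|^2-z=-\|u-w\|^2-(z-\|u\|^2).\label{eq:wall}
\end{align}
The polyhedron $Q=\{\omega_w\le0\text{ for all }w\in G\}$ contains the region $z\ge\|u\|^2$. The \emph{cap} of $c$ is $Q\cap\{\ell_c>0\}$. For $\xi\in Q$, let $S(\xi)$ be the set of variables whose caps contain $\xi$. By Lemma~\ref{lem:caps} below, $S(\xi)$ is always contained in a scope.

The labels are the proper subsets of scopes, the points of $G$, and one extra symbol $\bot$. Their number is $k=\Theta(L^D)$. Write $x=(x_0,x',x'')\in\R\times\R^D\times\R$. If $x_0\le0$, set $f(x)=\bot$. Otherwise put $\xi=(u,z)=(Lx'/x_0,\ L^2x''/x_0)$ and
\begin{equation}\label{eq:label}
f(x)=\begin{cases}
\text{the first $w\in G$ with }\omega_w(\xi)>0,&\xi\notin Q,\\
I,&\xi\in Q\text{ and $S(\xi)$ is the scope of a rule }I\to g,\\
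S(\xi),&\text{otherwise,}
\end{cases}
\end{equation}
where $G$ is ordered arbitrarily. Both $x_0\ell_c(\xi)$ and $x_0\omega_w(\xi)$ are nonzero rational linear forms in $x$, so $f$ has the form claimed in Theorem~\ref{thm:gap}.

\section{Analysis}

We first show that $\viol$ is hard to approximate on geometric instances. We then show that it determines the optimal classification error up to constants, and deduce the main theorems. The deferred proofs are in the appendices.

\subsection{Hardness of Ordering}\label{sec:order}

\begin{lemma}[Monotone circuits]\label{lem:circuit}
Fix a rational $\kappa\in(0,1)$. From a sufficiently large 3CNF formula $\varphi$ one can build in polynomial time a monotone circuit $C$ without constant gates, on an even number $R\ge|\varphi|$ of inputs, with the following properties. If $\varphi$ is satisfiable, $C$ accepts a set of size at most $R^\kappa$. Otherwise every accepted set has size at least $R^{1-\kappa}$.
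\end{lemma}

This gap is measured against the number of inputs, and the circuit may be much larger. Composition makes the gap nearly linear in the total size. Replication ensures that cheating at a few gates is useless.

\begin{theorem}[Ordering gap]\label{thm:order}
Fix a rational $\kappa\in(0,1)$. From a sufficiently large $\varphi$ one can build in polynomial time a precedence instance $\Inst$ with $N\ge|\varphi|$ variables, each in at most three rules. If $\varphi$ is satisfiable, then $\viol(\Inst)\le N^\kappa$. Otherwise $\viol(\Inst)\ge N^{1-\kappa}$.
\end{theorem}

\begin{lemma}[Layout]\label{lem:layout}
Fix $m\ge1$. A precedence instance with $N$ variables, each in at most three rules, can be converted in polynomial time into a geometric instance in $\Lambda_{m+6}$ with side $L=\Theta(N^{1/m})$ and the same value of $\viol$.
\end{lemma}

\subsection{Geometric Analysis}\label{sec:geo}

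Throughout this subsection, $\Inst$ is geometric with side $L$, the labeling $f$ is given by~\eqref{eq:label}, and $\D$ satisfies Assumption~\ref{ass:reg}.

\begin{lemma}[Caps]\label{lem:caps}
On the cap of $c$ we have $\|u-c\|^2<\frac12$ and $|z-\|u\|^2|<\frac25$. Hence each cap has volume $O(1)$, and $S(\xi)$ lies in a scope for every $\xi\in Q$.
\end{lemma}

Given an order, we can cut off the caps one at a time and then subdivide each piece. This gives a decision tree with one leaf per label, and such a tree is a limit of MLCs.

\begin{proposition}[Completeness]\label{prop:complete}
Some MLC $h$ has $\Pr_\D(h\ne f)=O\big((1+\viol(\Inst))L^{-d}\big)$.
\end{proposition}

For the converse, consider an affine MLC on the $(u,z)$-space, with score $A_S$ for the label $S$. Define the \emph{scale} of a variable $c$ as
\[
s_c=\big|\partial_z(A_{\{c\}}-A_\emptyset)\big|.
\]

\begin{lemma}[Local rigidity]\label{lem:local}
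There are a constant $c_0=c_0(D)>0$ and disjoint open sets $U_J\subset Q$, one for each scope $J$, on which $u\in[-1,L+1]^D$ and $|z-\|u\|^2|\le1$, with the following property. Suppose $J$ is the scope of $I\to g$, and an affine MLC disagrees with~\eqref{eq:label} on a part of $U_J$ of volume less than $c_0$. Then $s_g<\max_{c\in I}s_c$.
\end{lemma}

Sorting the variables by scale now turns a classifier into an order.

\begin{proposition}[Soundness]\label{prop:sound}
Every affine MLC $h$ has $\Pr_\D(h\ne f)=\Omega\big(\viol(\Inst)L^{-d}\big)$.
\end{proposition}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
In Algorithm~\ref{alg:red} we have $N=\Theta(L^m)$ with $m=d-8$, and $k=\Theta(L^{d-2})$. So $k$ is polynomial in $|\varphi|$, and $k\ge|\varphi|$ for large $\varphi$.

If $\varphi$ is satisfiable, then $\viol(\Inst)\le N^{1/m}=O(L)$. Proposition~\ref{prop:complete} gives an MLC with error $O(L^{1-d})=O(k^{-1-1/(d-2)})$. This is at most $k^{-1-1/d}$ for large $k$.

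If $\varphi$ is unsatisfiable, then $\viol(\Inst)\ge N^{1-1/m}=\Omega(L^{d-9})$. By Proposition~\ref{prop:sound}, every affine MLC has error $\Omega(L^{-9})=\Omega(k^{-9/(d-2)})$. Since $9/(d-2)<10/d$ for $d\ge21$, this is at least $k^{-10/d}$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Given $\varphi$, run the learner for its allotted time on independent examples $(x,f(x))$ with $x\sim\D$. The density is bounded and its tails decay polynomially. So polynomially many bits of $x$ determine all signs we need, except with exponentially small probability. Reject if the output is not an affine MLC. Otherwise estimate its disagreement with $f$ to within $k^{-10/d}/5$ from $\poly(k)$ fresh examples. Accept if the estimate is below $\frac34k^{-10/d}$.

If $\varphi$ is unsatisfiable, Theorem~\ref{thm:gap}(b) shows that we reject with high probability. If $\varphi$ is satisfiable, take the MLC of Theorem~\ref{thm:gap}(a) as the target. By Markov's inequality, it differs from $f$ on at most an $a/k$ fraction of the sample, except with probability $k^{-1/d}/a=o(1)$. Outside this event, the examples are those of a legal adversary who relabels by $f$ whenever the budget allows. So with probability at least $2/3-o(1)$ the output disagrees with $f$ on mass at most $k^{-11/d}+1/k\le k^{-10/d}/2$, and we accept. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.

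For the Gaussian in higher dimension, let $f$ ignore the extra coordinates. Once they are fixed, an affine MLC becomes an affine MLC in the first $d$ coordinates, so both parts of Theorem~\ref{thm:gap} persist.
\end{proof}

\section{Conclusion and Limitations}

Fitting a multiclass linear classifier to noisy labels is hard for a reason that a regular marginal cannot remove: the relative scales of the weight vectors can encode a computation. In large fixed dimension this forces efficient proper learners to lose a factor of nearly $k$, while improper learners lose a constant.

The result has three limitations. First, the hard target error is $k^{-\delta}$ for arbitrarily small $\delta$, and we do not know the tolerance at constant error. Second, Proposition~\ref{prop:upper}(i) matches the lower bound only when the dimension is $k^{o(1)}$. Third, our targets have no margin. So the question in~\cite{AZ26} of reaching rate $1/k$ under their margin assumption is not decided here. What follows is that, without a margin, no tolerance of order $1/k$ that is independent of $\epsilon$ is available even to a learner content with error $k^{-\delta}$.

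\appendix

\section{Hardness of Ordering}

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
Add dummy variables so that $\varphi$ has $n\ge|\varphi|$ variables. Apply Fact~\ref{fact:guv} with $\alpha=\kappa/4$ and $K=n^{c}$, where the constant $c$ is large enough that $n\Delta\le K^{\kappa/8}$. Pad the universe to size $R=2\lceil K^{1+\kappa/2}\rceil$. For large $n$,
\[
n\Delta\le R^\kappa,\qquad n\Delta<K/2,\qquad R^{1-\kappa}\le K/2 .
\]
For a string $\tau$ of length $i\le n$, write $\Gamma(\tau)=\Gamma(\tau0^{n-i})$. Given $X\subseteq[R]$, let $\List_0$ contain only the empty string, and let
\[
\List_i=\{\sigma\beta:\ \sigma\in\List_{i-1},\ \beta\in\{0,1\},\ \Gamma(\sigma\beta)\subseteq X\}.
\]
Call $X$ \emph{small} if $|X|<K/2$. For small $X$, expansion gives $|\List_i|<K$ for every $i$. We build a monotone circuit that accepts a small $X$ exactly when $\List_n$ contains a satisfying assignment.

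\emph{Hashing.} Read strings as integers, and let $P$ be the set of the first $nK^2$ primes. The difference of two distinct strings of the same length has at most $n$ prime factors. So for small $X$ and each $i$, some $p\in P$ gives distinct residues to all strings in $\List_i$.

\emph{Encoding strings.} For $\sigma\in\{0,1\}^i$ let $\bar\sigma=(1,\sigma_1,1-\sigma_1,\dots,\sigma_i,1-\sigma_i)$. Every polynomial-time predicate $E(\sigma)$ has a polynomial-size monotone circuit $\langle E\rangle$, possibly with constants, such that $\langle E\rangle(\bar\sigma)=E(\sigma)$ and $\langle E\rangle(0)=0$. To obtain it, push negations to the inputs and take an AND with the first coordinate.

For $p\in P$ and a residue $a$ modulo $p$, define the bitwise OR
\[
Z_i[p,a]=\bigvee\{\bar\tau:\ \tau\in\List_i,\ \tau\equiv a\bmod p\},
\]
which is the zero vector if there is no such $\tau$. The vectors $Z_0[p,a]$ are constants. We compute the others monotonically, by induction on $i$.

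\emph{One step.} Let $T_{i,p,a}(v,X)$ be the vector whose $r$-th coordinate is
\[
\bigvee_{\beta\in\{0,1\}}\Big(\big\langle\sigma\beta\equiv a\bmod p\text{ and }(\overline{\sigma\beta})_r=1\big\rangle(v)\ \wedge\bigwedge_{j\in[R]}\big(X_j\vee\langle j\notin\Gamma(\sigma\beta)\rangle(v)\big)\Big).
\]
It is monotone in $(v,X)$ and vanishes at $v=0$. At $v=\bar\sigma$ it is the OR of $\bar\tau$ over the one-bit extensions $\tau$ of $\sigma$ with $\tau\equiv a\bmod p$ and $\Gamma(\tau)\subseteq X$. We claim that for small $X$,
\begin{equation}\label{eq:rec}
Z_i[p,a]=\bigwedge_{p'\in P}\ \bigvee_{a'\bmod p'}T_{i,p,a}\big(Z_{i-1}[p',a'],X\big).
\end{equation}
For any $p'$ and any $\sigma\in\List_{i-1}$ we have $Z_{i-1}[p',\sigma\bmod p']\ge\bar\sigma$. By monotonicity, every inner OR is at least $Z_i[p,a]$. Now take $p'$ that separates $\List_{i-1}$. Each $Z_{i-1}[p',a']$ is then either zero or $\bar\sigma$ for a single $\sigma\in\List_{i-1}$, so this inner OR equals $Z_i[p,a]$. This proves~\eqref{eq:rec}.

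\emph{The output.} The circuit evaluates the right side of~\eqref{eq:rec} for $i=1,\dots,n$ and outputs
\[
\bigwedge_{p\in P}\ \bigvee_{a\bmod p}\langle\sigma\text{ satisfies }\varphi\rangle(Z_n[p,a]).
\]
It has polynomial size. By the same argument, it accepts a small $X$ exactly when $\List_n$ contains a satisfying assignment. If $\sigma$ satisfies $\varphi$, it accepts $X=\bigcup_i\Gamma(\sigma_1\cdots\sigma_i)$, which has size at most $n\Delta$. If $\varphi$ is unsatisfiable, it accepts no small set.

Finally, take the OR of this circuit with $\bigwedge_jX_j$, which changes nothing on small sets. The result rejects $\emptyset$ and accepts $[R]$, so all constant gates can be eliminated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Let $C$ be given by Lemma~\ref{lem:circuit} with parameter $\kappa/2$.

\emph{Blocks.} We turn a constant-free monotone circuit on $R$ inputs into a \emph{block} of rules, with one variable for each input and each gate. An OR gate $g=a\vee b$ gives the rule $\{a,b\}\to g$. An AND gate gives the two rules $\{a\}\to g$ and $\{b\}\to g$. A copy gate $g=a$ gives $\{a\}\to g$. Using binary trees of copy gates, we arrange that each variable is in at most three rules and each input is in at most one. We also create $R$ copies of the output, each of which is in exactly one rule. Choose a constant $c$ such that the blocks of $C$ and of the $R$-input AND have at most $R^c$ variables.

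\emph{The network.} Let $t=\lceil2(c+2)/\kappa\rceil$. There are layers $0,\dots,2t$, each with variables indexed by $[R]^t$, and layer $2t$ is identified with layer $0$. Step $j\in[2t]$ has direction $j$ if $j\le t$, and direction $j-t$ otherwise. It has one block for each of the $B=R^{t-1}$ axis-parallel lines in that direction. The inputs of the block are the line in layer $j-1$, and its outputs are the same line in layer $j$. The first $t$ steps use $C$ and the last $t$ use AND. The number of variables satisfies $R^t\le N\le2tR^{t+c}$.

\emph{Satisfiable case.} Let $C$ accept $X$ with $|X|\le R^{\kappa/2}$. Start the order with the subset $X^t$ of layer $0$. Then repeatedly append any unlisted variable $g$ such that every rule with head $g$ already has a listed input. By induction, the subset $[R]^j\times X^{t-j}$ of layer $j$ is listed for each $j\le t$. So all of layer $t$ is listed, and then all later layers, including layer $2t=0$. Every gate is true on the all-ones input, so all variables are eventually listed. Only rules with head in $X^t$ can be violated, and there are at most $R^{\kappa t/2}\le N^\kappa$ of these.

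\emph{Unsatisfiable case.} Take an order that violates $F$ rules. Consider a prefix containing exactly half of layer $t$, and call its variables \emph{early}. Call a block \emph{faulty} if one of its rules is violated. In a satisfied rule, an early head has an early input. So if a non-faulty block has an early output, its circuit accepts the set of its early inputs.

Let $p_j$ be the early fraction of layer $j$, let $F_j$ be the number of faulty blocks in step $j$, and put $\theta=R^{-\kappa/2}$. For $j\le t$, at least $p_jB$ blocks of step $j$ have an early output. Each of these that is not faulty has at least a $\theta$ fraction of early inputs. Hence $p_{j-1}\ge\theta p_j-F_j/B$, and since $p_t=1/2$,
\[
p_0\ge\theta^t/2-F/B.
\]
Next choose independent uniform points in layers $t$ and $2t$. Join them by the path that changes coordinate $i$ at step $t+i$. With probability $p_0/2$ the path starts at a variable that is not early and ends at one that is. It then passes through a faulty AND block. The block used at each step is uniform among the $B$ blocks of that step, so $p_0/2\le F/B$.

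Together these give $F\ge B\theta^t/6=R^{t-1-\kappa t/2}/6$. On the other hand $N^{1-\kappa}\le2tR^{t-\kappa t+c}$, and $\kappa t/2\ge c+2$. Therefore $F\ge N^{1-\kappa}$ once $R\ge12t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layout}]
\emph{Routing.} The incidence graph between variables and rules is bipartite with maximum degree three, and each side has at most $2N$ vertices. Let $\nu=\lceil(2N)^{1/m}\rceil$, and give the vertices on each side distinct addresses in $[\nu]^m$. In the grid $H=[3]\times[\nu]^m$, a vertex with address $a$ owns the three \emph{ports} $(i,a)$. Give each incidence its own port of the variable and its own port of the rule. Extend this partial injection to a permutation of $H$, and route it in $T=O(\nu)$ rounds by Fact~\ref{fact:route}.

Trace the tokens in $H\times\{0,1\}\times\{0,\dots,3T+1\}$, whose last two coordinates are lane and time. A token normally advances in time in lane $0$. A swap in round $r$ is drawn as follows. One of the two tokens moves to lane $1$ at time $3r-2$. Both cross the edge of $H$ at time $3r-1$. The first returns to lane $0$ at time $3r$. The traces are vertex-disjoint paths.

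Keep the traces that correspond to incidences. Extend each end by at most one step to the middle port of its owner. This draws a subdivision of the incidence graph in $\Z^{m+3}$. Stretch the drawing by a factor of $6$, and include all lattice points on the stretched edges. It is now an induced subgraph of $\Z^{m+3}$ with coordinates $O(\nu)$. Place it in $\Z^{m+3}\times\{q_1\}$.

\emph{Triangles.} A two-input rule sits at a point $p$ from which three paths leave, in directions $v_1,v_2,v_3$. For $i=2,3$, replace the initial points $(p,q_1),(p+v_i,q_1),(p+2v_i,q_1)$ of the $i$-th path by
\[
(p,q_i),\quad(p+v_i,q_i),\quad(p+2v_i,q_i),\quad(p+2v_i,q_1).
\]
The three paths now end at the three corners of a triangle. By the description of adjacency in $\Lambda_{m+6}$, the only adjacent pairs are path edges and triangle edges. So the maximal cliques are the path edges and the triangles.

\emph{Rules.} Orient each path from an input towards its rule, and from a rule towards its head. Each path edge becomes a one-input rule. Each triangle becomes a two-input rule, whose head is the corner on the outgoing path. This instance is geometric, and we may take $L=\Theta(\nu)$.

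Each old rule has been replaced by its own group of new rules. An order satisfying the whole group satisfies the old rule, so $\viol$ does not decrease. Conversely, take an order of the old variables. For a satisfied rule, choose an input that precedes the head $g$. Insert the new points on the route from that input to $g$, in order, just before $g$. Append the points on the other input path, if any, in order at the end. For a violated rule, append all its new points at the end, input paths first. Only the final edge into $g$ is then violated. So $\viol$ does not increase.
\end{proof}

\section{Geometric Analysis}

On $x_0>0$, the coordinates $(x_0,u,z)$ of Section~\ref{sec:red} have density
\[
x_0^{d-1}L^{-d}\,\pi\big(x_0,\ x_0u/L,\ x_0z/L^2\big).
\]
Assumption~\ref{ass:reg} has two consequences for it.
\begin{enumerate}
\item[(M1)] A set of volume $V$ in the $(u,z)$-space has probability $O(VL^{-d})$. This holds because $\int_0^\infty x_0^{d-1}(1+x_0)^{-d-1}\,dx_0$ is finite.
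\item[(M2)] For a small constant $\lambda>0$, the density is $\Omega(L^{-d})$ whenever $x_0\in[\lambda,2\lambda]$, $u\in[-1,L+1]^D$ and $|z-\|u\|^2|\le1$. This holds because $u/L$ and $z/L^2$ are bounded there.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:caps}]
Let $(u,z)$ be in the cap, and suppose first that $u\in[-1,L+1]^D$. Some $w\in G$ has $\|u-w\|^2\le1/(4D)\le1/10$, so \eqref{eq:wall} gives $z-\|u\|^2\ge-1/10$. Both bounds now follow from $\ell_c>0$ and~\eqref{eq:cap}. In particular, $u$ is not on the boundary of this box. The cap is convex and contains $(c,\|c\|^2)$, so it has no point with $u$ outside the box.

If two caps meet, their centers are at distance less than $\sqrt2$. Hence $S(\xi)$ is a clique and lies in a scope.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
Fix an optimal order. Modify each violated rule by keeping its scope and making the last variable of the scope its head. The order satisfies all the modified rules. Let $f'$ be the resulting labeling, which has the same label set. Each modification changes labels only within one cap. By Lemma~\ref{lem:caps} and (M1), $\Pr_\D(f\ne f')=O(\viol(\Inst)L^{-d})$. It suffices to approximate $f'$ arbitrarily well by MLCs.

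\emph{A decision tree for $f'$.} First test $x_0$, and output $\bot$ if it is not positive. Next test the functions $\omega_w$ in order, and output the first $w$ with a positive value. Then test the functions $\ell_c$ in the optimal order. If none is positive, output $\emptyset$. Otherwise stop at the first positive one, say $\ell_v$. Go through the two-input rules whose scope contains $v$. In each, test the variables $c$ that come after $v$ in the order, leaving the head for last. At the first positive test, output $\{v,c\}$. If there is none, output $\{v\}$.

To verify the last stage, note that $v$ is the first element of $S=S(\xi)$. If $S=\{v\}$, the output is correct. If $|S|\ge2$, then $S$ lies in a unique scope $J$, and all tests from other scopes are negative. There are three cases.
\begin{itemize}
\item If $|J|=2$, then $S=J$, and $v$ is the input because the rule is satisfied. The label and the output are both $\{v\}$.
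\item If $|J|=3$ and $|S|=2$, the label and the output are both $S$.
\item If $|S|=3$, then $v$ is an input. The other input is tested before the head, so the output is the set of inputs, as required.
\end{itemize}
Every label appears at exactly one leaf of the tree.

\emph{From the tree to an MLC.} Each test is the sign of a nonzero linear form in $x$. Suppose the path to the leaf $y$ tests the forms $\psi_1,\psi_2,\dots$ and takes the branches $b_1,b_2,\ldots\in\{\pm1\}$. For $\theta>0$, set
\[
W_y\cdot x=\sum_j\theta^jb_j\psi_j(x).
\]
Let $x$ lie on none of the tested hyperplanes and reach the leaf $y$. If the path to $y'$ diverges at depth $j$, then $(W_y-W_{y'})\cdot x=2\theta^j|\psi_j(x)|+O(\theta^{j+1})$. So $h_W(x)=f'(x)$ for all small enough $\theta$. By dominated convergence, $\Pr_\D(h_W\ne f')\to0$ as $\theta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
\emph{The regions.} Let $u_J$ be the centroid of $J$. All points of $J$ are at the same squared distance $\rho\in\{\frac14,\frac9{32},\frac38\}$ from $u_J$. Define
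\[
U_J=\Big\{(u,z):\ \|u-u_J\|<\tfrac1{100},\ \ \big|z-\|u\|^2-(\tfrac25-\rho)\big|<\tfrac1{100}\Big\}.
\]
On $U_J$ we have $z>\|u\|^2$, so $U_J\subset Q$. We also have $\|u-c\|<0.63$ for every $c\in J$. A variable $c'\notin J$ is at distance at least $\sqrt2$ from some point of $J$, because $J$ is a maximal clique. Hence $\|u-c'\|>0.78$ and $\ell_{c'}<0$ on $U_J$. These two distance bounds also show that the sets $U_J$ are disjoint.

The functions $\ell_c$ with $c\in J$ all vanish at the point $(u_J,\|u_J\|^2+\frac25-\rho)$ of $U_J$. Their gradients $(2c,-1)$ are linearly independent. They therefore divide $U_J$ into $2^{|J|}$ nonempty \emph{orthants}, indexed by the set $S\subseteq J$ of positive functions. Two orthants that differ only in $c$ share a relatively open piece of the hyperplane $\ell_c=0$. Orthant $S$ has label $S$, except that orthant $J$ has label $I$.

For $p\in\Z^{D-3}\times\{0\}$, the affine map $(u,z)\mapsto(u-p,\ z-2p\cdot u+\|p\|^2)$ carries the configuration of $J$ to that of $J-p$. It preserves volume and the $z$-coefficient of every affine function. Up to these maps there are finitely many rules, in a number depending only on $D$. So it suffices to find $c_0$ for one fixed rule.

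\emph{Passing to a limit.} Suppose no such $c_0$ exists. Then there is a sequence of affine MLCs with $s_g\ge\max_{c\in I}s_c$ whose error volume in $U_J$ tends to zero. Subtract $A_\emptyset$ from all scores, so that $A_\emptyset=0$. If all the scores $A_S$ with $S\subsetneq J$ vanished, the tie-breaking rule would allow at most one of these labels to be output. The error volume would then be bounded below. So late in the sequence we can normalize the vector of these scores to have norm one. Pass to a convergent subsequence.

The limit is nonzero and satisfies $s_g\ge\max_{c\in I}s_c$. Moreover, for all $S,T\subsetneq J$, it satisfies $A_S\ge A_T$ on each orthant labeled $S$. Otherwise all late classifiers would err on a fixed open set. Thus, if the labels $S$ and $T$ occur on orthants that differ only in $c$, then $A_S-A_T$ vanishes on their common face, and
\begin{equation}\label{eq:face}
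A_S-A_T\in\R\ell_c .
\end{equation}
We show that all the limit scores vanish, which is a contradiction. We omit set braces in subscripts, and repeatedly use that $\R\ell_c\cap\R\ell_{c'}=\{0\}$ for $c\ne c'$. By~\eqref{eq:face}, $A_c\in\R\ell_c$ for each $c\in J$. Since $\partial_z\ell_c=-1$, we have $A_c=0$ exactly when $s_c=0$.

\emph{One input, $I=\{a\}$.} The orthants $\{g\}$ and $\{a,g\}$ give $A_a-A_g\in\R\ell_a$. So $A_g\in\R\ell_a\cap\R\ell_g$, and $A_g=0$. Then $s_a\le s_g=0$, so $A_a=0$.

\emph{Two inputs, $I=\{a,b\}$.} The label $\{a,b\}$ occurs on the orthants $\{a,b\}$ and $\{a,b,g\}$. Hence both $A_{ab}-A_a$ and $A_{ab}-A_{ag}$ lie in $\R\ell_b$. Since also $A_{ag}-A_a\in\R\ell_g$, we get $A_{ag}=A_a$. Symmetrically, $A_{bg}=A_b$. Next, $A_{ag}-A_g\in\R\ell_a$ gives $A_g\in\R\ell_a\cap\R\ell_g$, so $A_g=0$. Then $s_a,s_b\le s_g=0$, so $A_a=A_b=0$. Finally $A_{ab}\in\R\ell_a\cap\R\ell_b$, so $A_{ab}=0$.
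\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
Fix $x_0\in[\lambda,2\lambda]$. On this slice $x$ is an affine function of $(u,z)$, so $h$ is an affine MLC on the $(u,z)$-space. Order the variables by nonincreasing scale. At least $\viol(\Inst)$ rules are violated, and each violated rule has $s_g\ge\max_{c\in I}s_c$. By Lemma~\ref{lem:local}, $h$ errs on volume at least $c_0\viol(\Inst)$ inside the disjoint sets $U_J$. Apply (M2) and integrate over $x_0$.
\end{proof}

\section{Upper Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
(i) Whether $h_W$ errs on an example depends on the signs of $k-1$ linear forms in $W\in\R^{kd}$. So $M\ge d$ examples admit at most $(2eM/d)^{kd}$ error patterns, and the error sets have VC dimension $O(kd\log k)$. By the $\epsilon$-net theorem, for some $M=O(kd\log k\log(1/\epsilon)/\epsilon)$, with probability at least $2/3$ every MLC consistent with $M$ clean examples has error at most $\epsilon$. For large $C$ we have $\eta M<1$, so no example is corrupted. Linear programming finds a consistent MLC.

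(ii) A cube of side $O(1/\epsilon)$ contains all but $\epsilon/4$ of the mass. Divide it into cells of side $1/\poly(k,1/\epsilon)$. The density is bounded, so the cells met by the at most $k^2$ boundary hyperplanes of the target have mass at most $\epsilon/4$. Hence some function that is constant on each cell, and constant outside the cube, has error at most $\epsilon/2$. There are $2^{\poly(k,1/\epsilon)}$ such functions, so $\poly(k,1/\epsilon)$ clean examples estimate all their errors to within $\epsilon/4$. Corruption changes each empirical error by at most $\eta$. A plurality vote in each region minimizes the empirical error, and therefore has error at most $2\eta+\epsilon$.
\end{proof}

\begin{thebibliography}{ABMP01}\small

\bibitem[ABL17]{ABL17} P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. \emph{J. ACM}, 2017.

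\bibitem[ABMP01]{ABMP01} M. Alekhnovich, S. Buss, S. Moran, T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. \emph{J. Symbolic Logic}, 2001.

\bibitem[ABSS97]{ABSS97} S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{JCSS}, 1997.

\bibitem[ACG94]{ACG94} N. Alon, F. Chung, R. Graham. Routing permutations on graphs via matchings. \emph{SIAM J. Discrete Math.}, 1994.

\bibitem[AZ26]{AZ26} R. Adhikari, S. Zeng. Efficient and noise-tolerant PAC learning of multiclass linear classifiers. arXiv:2605.18662.

\bibitem[BEK02]{BEK02} N. Bshouty, N. Eiron, E. Kushilevitz. PAC learning with nasty noise. \emph{Theoret. Comput. Sci.}, 2002.

\bibitem[DIKZ25]{DIKZ25} I. Diakonikolas, G. Iakovidis, D. Kane, N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. \emph{FOCS}, 2025.

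\bibitem[DIM26]{DIM26} I. Diakonikolas, G. Iakovidis, M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428.

\bibitem[DKM19]{DKM19} I. Diakonikolas, D. Kane, P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. \emph{NeurIPS}, 2019.

\bibitem[DKM26]{DKM26} I. Diakonikolas, D. Kane, M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

\bibitem[DKR23]{DKR23} I. Diakonikolas, D. Kane, L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. \emph{ICML}, 2023.

\bibitem[DKS18]{DKS18} I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. \emph{STOC}, 2018.

\bibitem[DS04]{DS04} I. Dinur, S. Safra. On the hardness of approximating label-cover. \emph{Inform. Process. Lett.}, 2004.

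\bibitem[DSS12]{DSS12} A. Daniely, S. Sabato, S. Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. \emph{NeurIPS}, 2012.

\bibitem[FGKP09]{FGKP09} V. Feldman, P. Gopalan, S. Khot, A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. \emph{SIAM J. Comput.}, 2009.

\bibitem[GM97]{GM97} M. Goldwasser, R. Motwani. Intractability of assembly sequencing: unit disks in the plane. \emph{WADS}, 1997.

\bibitem[GR09]{GR09} V. Guruswami, P. Raghavendra. Hardness of learning halfspaces with noise. \emph{SIAM J. Comput.}, 2009.

\bibitem[GUV09]{GUV09} V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 2009.

\bibitem[KL93]{KL93} M. Kearns, M. Li. Learning in the presence of malicious errors. \emph{SIAM J. Comput.}, 1993.

\bibitem[Mar13]{Mar13} D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. \emph{JCSS}, 2013.

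\bibitem[She25]{She25} J. Shen. Efficient PAC learning of halfspaces with constant malicious noise rate. arXiv:2410.01186.

\bibitem[Tal20]{Tal20} K. Talwar. On the error resistance of hinge loss minimization. \emph{NeurIPS}, 2020.

\bibitem[Tie23]{Tie23} S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. \emph{COLT}, 2023.

\bibitem[Uma99]{Uma99} C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. \emph{FOCS}, 1999.

\bibitem[Zhe26]{Zhe26} Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.

\end{thebibliography}
\end{document}
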